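\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\suc}{succ}

\begin{document}

\title{PLS-Completeness of Local Optimization in\\ Tropical Linearly Factorized Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In tropical linearly factorized programming, one minimizes the tropical quotient of a product of linear forms by a monomial over a tropical polyhedron.
Nishida found local optima of non-degenerate instances in pseudo-polynomial time, which was then comparable to the cost of finding a feasible point, and asked about degenerate instances.
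Feasibility has since been shown to be polynomial-time solvable.

We prove that local optimization of non-degenerate instances is PLS-complete, even when a feasible point is given and the objective is a conventional linear function with coefficients $0$ and $\pm1$.
Thus no pivot rule or scaling technique makes the algorithm polynomial, unless all problems in PLS are polynomial-time solvable.
For degenerate instances, finding a local optimum is strongly NP-hard.
We also determine the complexity for every fixed number of factors.
Local optimization is polynomial for two factors and PLS-complete for three or more, and with three factors every descent path can be exponentially long.
Global optimization is NP-hard already in degree two.
\end{abstract}

\section{Introduction}

We work over the tropical semiring $\R_{\max}=\R\cup\{-\infty\}$, in which $a\oplus b=\max(a,b)$, $a\otimes b=a+b$, and $a\oslash b=a-b$.
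The basic computational problem over this semiring is to solve a two-sided system $A^+\otimes x\ge A^-\otimes x$.
It is equivalent to solving a mean-payoff game~\cite{AGG}.
For a long time it was known to be solvable in pseudo-polynomial time, and polynomial time was open.
A polynomial algorithm for mean-payoff games was obtained by OpenAI in 2026; see Comin~\cite{Comin} for a self-contained proof with explicit bounds.
Tropical linear programming and tropical linear-fractional programming~\cite{GKS}, which reduce to these games, are therefore polynomial as well.

Nishida~\cite{Nishida} introduced a class of nonlinear objectives on the same feasible sets.
His \emph{tropical linearly factorized programming} (TLFacP) is the problem
\begin{alignat}{2}
&\text{minimize}&\qquad& f(x)=(C\otimes x)^{\otimes\mu^+}\oslash x^{\otimes\mu^-}
=\sum_{k=1}^p\mu_k^+\max_j(c_{k,j}+x_j)-\sum_j\mu_j^-x_j,\label{eq:obj}\\
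&\text{subject to}&& A^+\otimes x\ge A^-\otimes x,\label{eq:con}
\end{alignat}
with $n$ variables, $m$ constraints, and $p$ \emph{factors} $(C\otimes x)_k$.
The exponents are nonnegative integers with $\sum_k\mu_k^+=\sum_j\mu^-_j$, and this sum $D$ is the \emph{degree}.
Without constraints, TLFacP is the dual of the transportation problem, which is polynomial-time solvable by scaling~\cite{EK}.

Nishida proved that global optimization is NP-hard and turned to local optima.
For non-degenerate instances whose finite coefficients are integers of absolute value at most $M$, his simplex-like method finds a local optimum in $O(nMD)$ iterations.
For small $D$, its running time matched the pseudo-polynomial bound for feasibility.
This leaves two questions.
Is local optimization really no harder than feasibility, so that it too can now be done in polynomial time?
And, as asked at the end of~\cite{Nishida}, is there an effective algorithm for degenerate instances?

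\subsection{Our Results}

Under standard complexity assumptions, both answers are negative.
Our main result is Theorem~\ref{thm:main}: finding a local optimum of a non-degenerate TLFacP is PLS-complete.
This holds even if the feasible set is bounded, a feasible point is given, and
\[
f(x)=\sum_{j\in J^+}x_j-\sum_{j\in J^-}x_j
\]
for two disjoint index sets $J^+$ and $J^-$, so that $D\le n/2$.
Hence the factor $M$ in Nishida's bound cannot be replaced by a polynomial in $m$, $n$, $D$, and $\log M$, by any algorithm, unless every problem in PLS is polynomial-time solvable.

Two features of this statement obstruct the usual reductions.
First, those reductions simulate a circuit by an exponential hierarchy of weights in the objective.
Here the objective has unit coefficients, and tropical constraints cannot multiply a variable by a constant.
Second, in a non-degenerate instance two maxima cannot be made to switch at exactly the same place, and the small mismatches can create new local optima.
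We place the exponential hierarchy in the ranges of the variables, and we prove hardness for a relaxed optimality condition that survives perturbation.

We also find the exact number of factors at which hardness begins.
With two factors, a local optimum can be found in polynomial time, whatever the degree and with no assumption on degeneracy (Theorem~\ref{thm:two}).
With three factors, a TLFacP can reproduce any landscape on an exponentially large planar grid that is described by a Boolean circuit (Proposition~\ref{prop:land}).
The problem is then PLS-complete (Theorem~\ref{thm:three}), and there are instances on which every descent path has exponentially many segments (Corollary~\ref{cor:long}).
The last statement is unconditional.
The table summarizes the resulting classification.

\begin{center}
\begin{tabular}{lll}
\hline
Instances & Finding a local optimum & Finding a global optimum\\
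\hline
$p=1$ & polynomial & polynomial (Theorem~\ref{thm:two})\\
$p=2$ & polynomial (Theorem~\ref{thm:two}) & NP-hard (Theorem~\ref{thm:degtwo})\\
fixed $p\ge3$ & PLS-complete (Theorem~\ref{thm:three}) & NP-hard\\
non-degenerate & PLS-complete (Theorem~\ref{thm:main}) & NP-hard~\cite{Nishida}\\
general & strongly NP-hard (Theorem~\ref{thm:np}) & NP-hard~\cite{Nishida}\\
\hline
\end{tabular}
\end{center}

\subsection{Related Works}

The hardness results of~\cite{Nishida} concern global optima and use an unbounded number of factors.
We know of no earlier hardness result for local optima of TLFacP.

The class PLS is due to Johnson, Papadimitriou, and Yannakakis~\cite{JPY}.
Simulating a circuit by gates of decreasing priority is a standard technique~\cite{Krentel,SY}, and the gates of Section~5 are a version of it with polynomially bounded weights.
Fearnley et al.~\cite{FGHS} and Hollender and Zampetakis~\cite{HZ} drew the problem \textsc{Iter} in the plane to prove hardness for smooth functions given by circuits.
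The grid in the proof of Theorem~\ref{thm:three} follows their idea; our task is to realize it by an explicit tropical system.

Sugishita and Carvalho~\cite{SC} showed that bilevel linear programming with one upper-level variable is NP-complete, while a local optimum can be found in polynomial time.
Our results for two factors are tropical counterparts of theirs.
Their reduction extracts digits by multiplication, which is not available here.
We use instead a min-max recursion similar to the one behind the long tropical central path of Allamigeon et al.~\cite{ABGJ}, which goes back to an example of Bezem et al.~\cite{BNR}.
That monotone circuits can compute freely on a level set of the sum of their inputs is the idea of slice functions; see Rosenbloom~\cite{Rosenbloom} for real-valued circuits.

Theorem~\ref{thm:np} is elementary.
It has precedents for quadratic programs~\cite{AZ} and for testing local minimality of piecewise affine functions~\cite{TS}.
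The relaxed optimality condition of Section~5 is a form of the fixed-point condition of the difference-of-convex algorithm~\cite{PL}.

\subsection{Organization}

Section~2 fixes notation and recalls known facts.
Section~3 treats membership in PLS and general degenerate instances.
Section~4 deals with a fixed number of factors.
Section~5, which is independent of Section~4, proves the main theorem.
Section~6 states what remains open.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\chi_J$ denotes the indicator vector of $J$.
Adding a scalar to a vector and taking its floor are done entrywise.

\subsection{Tropical Linear Systems}

The variables are indexed by a set $V$ of size $n$ that contains a distinguished index $0$.
All finite coefficients and exponents are integers written in binary, and $\mu_k^+\ge1$ for all $k$.
We put $A=A^+\oplus A^-$ and assume that each row of $A$ and $C$ has a finite entry.
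Let $S\subset\R^V$ be the set of finite solutions of~\eqref{eq:con}.
It is closed, and it is closed under $\oplus$.
Both $S$ and $f$ are invariant under adding a scalar, so we often normalize $x_0=0$.

An instance is \emph{boxed} if for every $j\ne 0$ it has constraints of the forms $x_j\le c+x_0$ and $x_0\le c'+x_j$.
Then $|x_j-x_0|\le M$ on $S$.
Instances are boxed throughout.
This only strengthens the hardness results, and Remark~\ref{rem:box} removes the assumption from the two-factor algorithm.

Any conventional linear function $\sum_{j\neq0}w_jx_j$ with integer coefficients has the form~\eqref{eq:obj} when $x_0=0$.
Indeed, put $w_0=-\sum_{j\ne0}w_j$, take the variables with $w_j>0$ as factors, and place those with $w_j<0$ in the denominator.

A \emph{min-max circuit} has inputs $x_j$ and gates $\max(\alpha+c,\beta+c')$ or $\min(\alpha+c,\beta+c')$, where $\alpha,\beta$ are inputs or earlier gates and $c,c'\in\Z$.
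The hyperplanes $x_i-x_j=c$ with $c\in\Z$ cut the space $\{x_0=0\}$ into the simplices of the \emph{Freudenthal triangulation}.

\begin{lemma}\label{lem:round}
A function $F$ computed by a min-max circuit is affine on every simplex of the Freudenthal triangulation, and $F(\fl{x+\theta})=\fl{F(x)+\theta}$ for all $\theta\in\R$.
In particular, $x\in S$ implies $\fl{x+\theta}\in S$.
\end{lemma}

\begin{proof}
In the interior of a full-dimensional simplex, the order of all numbers $x_j+c$ with $c\in\Z$ is constant.
Thus $F$ equals one of them there and, by continuity, on the closed simplex.
The map $t\mapsto\fl{t+\theta}$ commutes with $\max$, $\min$, and the addition of integers, which gives the other claims.
\end{proof}

Akian, Gaubert, and Guterman~\cite{AGG} reduce the existence of a finite solution of~\eqref{eq:con} to the signs of the values of a mean-payoff game.
These values can be computed in polynomial time~\cite[Theorem~1]{Comin}.
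This gives the next statement, which we use only in Section~4.1.

\begin{proposition}\label{prop:feas}
Whether a system~\eqref{eq:con} with integer data has a finite solution can be decided in polynomial time.
\end{proposition}

\subsection{Local Optima}

A point $x\in S$ is a \emph{local optimum} if $f(y)\ge f(x)$ for all $y\in S$ near $x$.
A set $J\subset V$ is a \emph{feasible direction} at $x$ if the following holds for each row $i$:
if some $j\in J$ satisfies $a^-_{i,j}+x_j=(A\otimes x)_i$, then some $j'\in J$ satisfies $a^+_{i,j'}+x_{j'}=(A\otimes x)_i$.
Let $\mathcal N(J,x)$ be the set of factors whose maximum is attained at some index in $J$, and put
\[
\mu(J,x)=\sum_{k\in\mathcal N(J,x)}\mu_k^+-\sum_{j\in J}\mu_j^-.
\]
Let $Q=\begin{psmallmatrix}C\\A\end{psmallmatrix}$.
The \emph{tangent graph} at $x$ joins each row $i$ of $Q$ to the indices that attain the maximum $(Q\otimes x)_i$.
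The instance is \emph{non-degenerate} if no square submatrix of $Q$ has a finite maximum permutation sum that is attained by two permutations.

\begin{proposition}[{\cite[Theorems 4.1 and 4.2, Proposition 5.1]{Nishida}}]\label{prop:nish}
A point $x\in S$ is a local optimum if and only if $\mu(J,x)\ge0$ for every feasible direction $J$.
If the instance is non-degenerate, the tangent graph at every $x\in S$ is a forest.
\end{proposition}

We call the following problem \textsc{Local-TLFacP}: given a boxed instance and an integer point of $S$, find a rational local optimum.
A solution exists by compactness and Lemma~\ref{lem:round}.

\subsection{Polynomial Local Search}

A search problem is in PLS~\cite{JPY} if it reduces to finding a state with no better neighbor, where states have polynomial length and the following are computable in polynomial time: validity of a state, an initial state, the cost of a state, and a better neighbor if there is one.
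A reduction maps instances forward and solutions backward in polynomial time.

We identify $\{0,1\}^L$ with $\{0,\dots,2^L-1\}$, the first bit being the most significant.
Given a Boolean circuit $\suc:\{0,1\}^L\to\{0,1\}^L$, call $v$ \emph{active} if $\suc(v)>v$.
The following problem is PLS-complete~\cite{Morioka}; see also~\cite{FGHS}.
\begin{quote}
\textsc{Iter}: given a circuit $\suc$ for which $0$ is active, find an active $v$ such that $\suc(v)$ is not active.
\end{quote}
The usual formulation asks for $w$ with $\suc(w)<w$ or $w<\suc(w)=\suc(\suc(w))$.
If $v$ solves our formulation, then $v$ or $\suc(v)$ is such a $w$.

\section{Basic Results on Local Optimization}

\subsection{Membership in PLS}

Non-degeneracy is a promise on the input.
To obtain a total problem, one may also accept as an answer a feasible point whose tangent graph has a cycle.
The instances of Section~5 have no such point.

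\begin{proposition}\label{prop:pls}
\textsc{Local-TLFacP} is in PLS for non-degenerate instances, and also for instances with a bounded number of factors.
\end{proposition}

\begin{proof}
Take the integer points of $S$ with $x_0=0$ as states.
If $J$ is a feasible direction at a state $x$, then integrality gives $x+\chi_J\in S$ and $f(x+\chi_J)=f(x)+\mu(J,x)$.
By Proposition~\ref{prop:nish}, it suffices to minimize $\mu(J,x)$ over the feasible directions in polynomial time.

The cost or condition attached to a row of $Q$ depends only on whether $J$ meets one or two given sets of its neighbors in the tangent graph.
If this graph is a forest, dynamic programming from the leaves finds the minimum.

In general, feasible directions are closed under union.
For $I\subset[p]$, the largest feasible direction $J_I$ with $\mathcal N(J_I,x)\subset I$ is found by starting from $\{j:\mathcal N(\{j\},x)\subset I\}$ and repeatedly deleting an index that violates the definition.
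A feasible direction $J$ with $\mathcal N(J,x)=I$ is contained in $J_I$, so $\mu(J_I,x)\le\mu(J,x)$.
Hence $2^p$ candidates suffice.
\end{proof}

Since $|f|\le3MD$ on $S$, this proof also finds a local optimum of any instance, degenerate or not, in time $2^pMD$ times a polynomial in the input length.

\subsection{NP-hardness of Degenerate Problems}

The factor $2^p$ above cannot be replaced by a polynomial unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
\textsc{Local-TLFacP} is NP-hard even when $M=1$ and $D\le2n$.
\end{theorem}

\begin{proof}
Take a graph and a positive integer $k$ not exceeding its number of vertices.
Introduce a variable $t\in[0,1]$ and a variable $x_v\in[0,1]$ for each vertex $v$.
Minimize $f=2\sum_vx_v-(2k+1)t$ subject to $t\le\max(x_u,x_v)$ for all edges $uv$.
The origin is feasible, and the feasible set is closed under conventional multiplication by numbers in $[0,1]$.
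Therefore $f\le0$ at a local optimum.

If $t>0$ at that optimum, then $\{v:x_v\ge t\}$ is a vertex cover, and $f\le0$ shows that it has at most $k$ elements.
If $t=0$, the optimum is the origin.
Then no vertex cover $U$ has $|U|\le k$, because $t=\delta$, $x=\delta\chi_U$ would be feasible with $f<0$ for all small $\delta>0$.
Thus any local optimum decides the vertex cover problem.
\end{proof}

\section{Problems with Few Factors}

\subsection{One or Two Factors}

\begin{theorem}\label{thm:two}
If $p=1$, a global optimum can be found in polynomial time.
If $p=2$, a local optimum can be found in polynomial time.
\end{theorem}

\begin{proof}
Write $\ell_k(x)=(C\otimes x)_k$, and do not normalize $x_0$.
Let $p=2$.
For $t\in\R$, the set
\[
S(t)=\{x\in S:\ell_1(x)\le t,\ \ell_2(x)\le0\}
\]
is nonempty, closed, bounded above, and closed under $\oplus$.
So it has a greatest element $X(t)$, whose entries have absolute value at most $|t|+3M$.
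For $0\le\theta<1$, Lemma~\ref{lem:round} gives $\fl{X(t)+\theta}\in S(\fl{t+\theta})$.
In particular, $X(t)$ is integral for integer $t$, and its entries can then be computed by bisection using Proposition~\ref{prop:feas}.
We also have $X(\fl{t+\theta})-\theta\in S(t)$.
The two inclusions give $\fl{X(t)+\theta}=X(\fl{t+\theta})$, and integration over $\theta$ yields $X(t)=\int_0^1X(\fl{t+\theta})\,d\theta$.
Therefore
\[
\varphi(t)=\mu_1^+t-\sum_j\mu_j^-X_j(t)
\]
is affine between consecutive integers.

On $S$ we have $|\ell_1-\ell_2|\le4M$.
Thus $X(t)$ is constant for $t\ge4M$, where $\varphi$ has slope $\mu_1^+>0$.
Likewise $X(t)-t$ is constant for $t\le-4M$, where $\varphi$ has slope $-\mu_2^+<0$.
Bisection finds an integer $t^*$ at which the left slope of $\varphi$ is negative and the right slope is nonnegative.

Let $x^*=X(t^*)$.
If $\ell_1(x^*)<t^*$, then $X(t^*-\delta)=x^*$ for small $\delta>0$, and the left slope is $\mu_1^+$.
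If $\ell_2(x^*)<0$, then $X(t^*+\delta)\ge x^*+\delta$, and the right slope is at most $-\mu_2^+$.
Both are impossible, so $\ell_1(x^*)=t^*$, $\ell_2(x^*)=0$, and $f(x^*)=\varphi(t^*)$.
For any $x\in S$, put $t=\ell_1(x)-\ell_2(x)$.
Then $x-\ell_2(x)\in S(t)$, which gives $f(x)\ge\varphi(t)$.
If $x$ is near $x^*$, then $t$ is near $t^*$, and $f(x)\ge\varphi(t^*)=f(x^*)$.

For $p=1$, compute in the same way the greatest $X\in S$ with $\ell_1(X)\le0$.
Every $x\in S$ satisfies $x-\ell_1(x)\le X$, and hence $f(x)\ge f(X)$.
\end{proof}

\begin{remark}\label{rem:box}
If the instance is not boxed, add the constraints $x_i-x_j\le B$ for all $i,j$, where $B>2nM$ is large enough to keep the given point feasible.
Let $x$ be a local optimum of the new instance.
If no new constraint is tight, $x$ is a local optimum of the old one.
Otherwise the sorted entries of $x$ have a gap larger than $2M$; let $J$ index the entries above it.
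Near $x$, adding $\delta\chi_J$ preserves the old constraints and changes $f$ by $\delta\mu(J,x)$, for all positive and all small negative $\delta$.
If $\mu(J,x)<0$, the old instance is unbounded.
If $\mu(J,x)\ge0$, then $x$ is a local optimum of it, since a better point $y$ near $x$ would give the better point $y-2\|y-x\|_\infty\chi_J$ of the new instance.
\end{remark}

\subsection{Boolean Computation by Min-Max Circuits}

In the rest of this section $x_0=0$, so integer constants are available in min-max circuits.
Put $N=2^L$ and $\Gamma=\{0,\dots,N-1\}^2$.

\begin{lemma}\label{lem:fold}
Let $a_0,b_0\in\Z$ satisfy $|a_0-b_0|\le2^h$, where $h\ge1$, and put $c=\fl{(a_0+b_0)/2}$.
For $0\le i\le h-2$, define
\[
a_{i+1}=\max(a_i,b_i)-2^{h-2-i},\qquad b_{i+1}=\min(a_i,b_i)+2^{h-2-i}.
\]
\begin{enumerate}
\item We have $c=\max\bigl(\min(a_{h-1},b_{h-1}),\ \max(a_{h-1},b_{h-1})-1\bigr)$.
\item Suppose $a_0+b_0$ is odd, and let $\varepsilon_i$ be $1$ if $a_i>b_i$ and $0$ otherwise.
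Then $a_0-b_0$ is computable in polynomial time from $\varepsilon_0,\dots,\varepsilon_{h-1}$, and
\begin{equation}\label{eq:rails}
\max(c,\min(c+1,a_i))=c+\varepsilon_i,\qquad\max(c,\min(c+1,b_i))=c+1-\varepsilon_i.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The sum $a_i+b_i$ does not depend on $i$.
The differences $d_i=a_i-b_i$ satisfy $d_{i+1}=|d_i|-2^{h-1-i}$, so $|d_i|\le2^{h-i}$ by induction.
Property~1 follows by checking the cases $|d_{h-1}|=0,1,2$.
If the sum is $2c+1$, every $d_i$ is odd.
Then $d_{h-1}=2\varepsilon_{h-1}-1$ and $d_i=(2\varepsilon_i-1)(d_{i+1}+2^{h-1-i})$, which determines $d_0$.
Moreover, the larger of $a_i,b_i$ is at least $c+1$ and the smaller is at most $c$.
This gives~\eqref{eq:rails}.
\end{proof}

A min-max circuit is monotone, but a sum of four of them can encode an arbitrary Boolean function on $\Gamma$.

\begin{proposition}\label{prop:bool}
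Given a Boolean circuit $\beta:\Gamma\to\{0,1\}$, one can construct in polynomial time min-max circuits $F_0,\dots,F_3$ such that
\[
F_0(x)+F_1(x)+F_2(x)+F_3(x)=x_1+x_2+\beta(x)\qquad\text{for all }x\in\Gamma.
\]
\end{proposition}

\begin{proof}
Fix $r\in\{0,1,2,3\}$ and put $s=x_1+x_2+r$.
We construct $F_r$ with $F_r(x)=\fl{(s+\beta(x))/4}$ on $\Gamma$.
This suffices, because $\sum_{r=0}^3\fl{(t+r)/4}=t$ for $t\in\Z$.

By Property~1 of Lemma~\ref{lem:fold}, min-max circuits of size $O(L)$ compute $c=\fl{s/4}$, $c'=\fl{(s+1)/4}$, and the three pairs
\[
\Bigl(\Bigl\lfloor\frac s2\Bigr\rfloor,\,0\Bigr),\qquad
\Bigl(\Bigl\lfloor\frac{x_1+r}2\Bigr\rfloor,\,\Bigl\lfloor\frac{x_2}2\Bigr\rfloor\Bigr),\qquad
\Bigl(\Bigl\lfloor\frac{x_1+r-1}2\Bigr\rfloor,\,\Bigl\lfloor\frac{x_2+1}2\Bigr\rfloor\Bigr).
\]
Run the recursion of Lemma~\ref{lem:fold} on each pair with $h=L+2$, and form the left-hand sides of~\eqref{eq:rails} with $c=\fl{s/4}$.
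These values always lie in $\{c,c+1\}$.

Suppose $s=4c+3$.
Then each of the three pairs has sum $2c+1$, so the bits $\varepsilon_i$ of the three recursions determine the three differences.
The first difference is $2c+1$ itself.
Hence the bits determine $s$, $\fl{x_2/2}$, and $\fl{(x_2+1)/2}$, and therefore $x$.
It follows that a Boolean circuit of polynomial size computes $\beta(x)$ from the bits.
By computing each gate together with its complement, we may assume that negations occur only at the inputs.
Replace AND by $\min$, OR by $\max$, and the inputs and their negations by the left-hand sides of~\eqref{eq:rails}.
The resulting min-max circuit $H$ satisfies $H\in\{c,c+1\}$ on $\Gamma$, and $H=c+\beta(x)$ when $s=4c+3$.

Put $F_r=\min(c',H)$.
If $s=4c+3$, then $c'=c+1$ and $F_r=c+\beta(x)$.
Otherwise $c'=c$ and $F_r=c$.
In both cases $F_r=\fl{(s+\beta(x))/4}$.
\end{proof}

The same argument in one variable settles global optimization.

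\begin{theorem}\label{thm:degtwo}
Finding a global optimum of a TLFacP is NP-hard even when $p=D=2$.
\end{theorem}

\begin{proof}
Let $\beta$ be a Boolean circuit on $\{0,\dots,N-1\}$.
For an integer $x_1\in[0,2N-1]$, put $c=\fl{x_1/2}$.
The construction above, applied to the single pair $(x_1,0)$, gives a min-max circuit $H\in\{c,c+1\}$ with $H=c+\beta(c)$ for odd $x_1$.
Let $F=\min(\fl{(x_1+1)/2},H)$.
Then $x_1-2F(x_1)$ is $0$ for even $x_1$ and $1-2\beta(c)$ for odd $x_1$.
By Lemma~\ref{lem:round}, it is affine between consecutive integers.

Introduce a variable for each gate, and require it to be at most the gate's expression in the variables of its predecessors.
A $\max$ gate gives one tropical inequality and a $\min$ gate gives two.
Add $0\le x_1\le2N-1$ and a box that contains all gate values.
For fixed $x_1$, the largest feasible value of the output variable $y$ is $F(x_1)$.
Thus the minimum of $x_0+x_1-2y$ is negative if and only if $\beta$ is satisfiable.
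\end{proof}

\subsection{Three Factors}

Two points of $\Gamma$ are \emph{adjacent} if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$.
These pairs are the edges of the Freudenthal triangulation of the square $[0,N-1]^2$.

\begin{proposition}\label{prop:land}
Let $W:\Gamma\to\{0,\dots,2^B-1\}$ be given by a Boolean circuit and take different values at adjacent points.
One can construct in polynomial time a boxed TLFacP with the three factors $x_0,x_1,x_2$ and the following properties.
\begin{enumerate}
\item The feasible set projects onto the square under $x\mapsto(x_1,x_2)$.
The minimum $\psi(x_1,x_2)$ of $f$ on a fiber is affine on each Freudenthal triangle.
Over a point of $\Gamma$, an integer minimizer is computable in polynomial time.
\item For $v,v'\in\Gamma$, if $W(v)<W(v')$ then $\psi(v)<\psi(v')$.
\item Every local optimum projects to a point $v\in\Gamma$ with $W(v)<W(v')$ for all $v'$ adjacent to $v$.
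\end{enumerate}
\end{proposition}

\begin{proof}
For $0\le j<B$, apply Proposition~\ref{prop:bool} to the complement of the bit of $W$ of weight $2^j$, and call the circuits $F_{j,r}$.
On $\Gamma$ we have
\[
\sum_{j}2^j\Bigl(x_1+x_2-\sum_{r}F_{j,r}(x)\Bigr)=W(x)-(2^B-1).
\]
Let $q$ be the total number of gates.
Let $U$ be $N$ plus the sum of the absolute values of all constants in the circuits, so that $|g(x_1,x_2)|<U$ on the square for every gate $g$.
Introduce gate variables $y_g$ and their inequalities as in the proof of Theorem~\ref{thm:degtwo}, with the box $0\le x_1,x_2\le N-1$ and $|y_g|\le U$.
Writing $y_{j,r}$ for the output variable of $F_{j,r}$, define
\[
f=(2qU+1)\sum_j2^j\Bigl(x_1+x_2-\sum_ry_{j,r}\Bigr)-\sum_gy_g.
\]
The coefficients have a negative sum, so the factors are exactly $x_0,x_1,x_2$.

Every feasible point has $y_g\le g(x_1,x_2)$ for all $g$, and equality for all $g$ is feasible.
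Since every $y_g$ has a negative coefficient, this choice minimizes $f$ on the fiber.
Lemma~\ref{lem:round} now gives Property~1.
Property~2 holds because $\sum_gg(x_1,x_2)$ varies by at most $2qU$.

At a local optimum, $y_g=g(x_1,x_2)$ for all $g$; otherwise the first variable with $y_g<g(x_1,x_2)$ could be increased.
As the gate functions are continuous, $(x_1,x_2)$ is then a local minimum of $\psi$ on the square.
If it were in the relative interior of an edge or a triangle, $\psi$ would be constant there, contrary to Property~2.
So it is a point $v\in\Gamma$ with $\psi(v)\le\psi(v')$ for all adjacent $v'$, and Property~3 follows.
\end{proof}

\begin{theorem}\label{thm:three}
For every fixed $p\ge3$, \textsc{Local-TLFacP} with at most $p$ factors is PLS-complete.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:pls}.
Given an instance of \textsc{Iter}, define
\[
Z=\{(a,b)\in\Gamma:a\text{ is active},\ b\le a\}\cup\{(a,b)\in\Gamma:b\text{ is active},\ b\le a\le\suc(b)\}.
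\]
Put $W(a,b)=2N-(a+b)$ on $Z$ and $W(a,b)=2N+(a+b)$ elsewhere.
Adjacent points have different sums $a+b$, so Proposition~\ref{prop:land} applies.
Let $(a,b)$ be the projection of a local optimum.

The origin is in $Z$, and at any point outside $Z$ a step to the left or downward decreases $W$.
Hence $(a,b)\in Z$, and neither $(a+1,b)$ nor $(a,b+1)$ is in $Z$.
If $a$ were active, then $(a,b+1)\in Z$ when $b<a$, and $(a+1,b)\in Z$ when $b=a$.
So $a$ is not active.
It follows that $b$ is active and $a=\suc(b)$, so $b$ solves \textsc{Iter}.
\end{proof}

\begin{corollary}\label{cor:long}
For each $L\ge2$ there is a TLFacP of size polynomial in $L$, with three factors and a feasible point $x^{(0)}$, that has the following property.
Every polygonal path in $S$ from $x^{(0)}$ to a local optimum on which $f\le f(x^{(0)})$ has at least $2^{L-1}-1$ segments.
\end{corollary}

\begin{proof}
Let $Z$ consist of all $(a,b)\in\Gamma$ with $b$ even, the points $(N-1,b)$ with $b\equiv1\pmod4$, and the points $(0,b)$ with $b\equiv3\pmod4$.
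These points form a winding path from $(0,0)$ to $(0,N-1)$.
Let $W$ be the number of remaining steps along this path on $Z$, and put $W(a,b)=N^2+a+Nb$ elsewhere.
Apply Proposition~\ref{prop:land}, and let $x^{(0)}$ be the minimizer over $(0,0)$.
Every point outside $Z$ is adjacent to $Z$, so every local optimum projects to $(0,N-1)$.

On a line $x_2=b$ with $b$ odd, the inequality $\psi\le\psi(0,0)$ forces $x_1>N-2$ if $b\equiv1$ and $x_1<1$ if $b\equiv3\pmod 4$.
The path first reaches these $N/2$ lines in increasing order.
Thus $x_1$ changes direction at least $N/2-2$ times along it.
\end{proof}

In particular, the descent method of~\cite{Nishida} needs exponentially many iterations on these instances, however its directions are chosen.

\section{Non-degenerate Problems}

The instances of Section~4 have exponential degree.
They are also degenerate, since the two gates in each step of Lemma~\ref{lem:fold} switch simultaneously.
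We now use a different construction to avoid both features.

\begin{theorem}\label{thm:main}
\textsc{Local-TLFacP} is PLS-complete for non-degenerate instances.
This remains true when $f$ is a conventional linear function with all coefficients in $\{-1,0,1\}$.
\end{theorem}

\subsection{Stable Points}

A \emph{form} is a function $\max_{j\in T}(z_j+c_j)$ with $T\neq\emptyset$ and $c_j\in\Z$.
A \emph{signed program} has variables $z_j$ with $z_0=0$ and minimizes
\[
E(z)=\sum_tw_t\phi_t(z),
\]
where the $\phi_t$ are forms and the weights $w_t$ are integers of either sign.
Each constraint reads $z_j\le\phi(z)$ for a form $\phi$ not containing $z_j$, and the constraints include a box.

A \emph{selection} $\sigma$ at a feasible point $z$ chooses one maximizing term in each constraint and in each $\phi_t$ with $w_t<0$.
Replacing these forms by the chosen terms gives a convex function $E^\sigma\ge E$ with $E^\sigma(z)=E(z)$, and a convex polyhedron $\mathcal P^\sigma\ni z$ of feasible points.
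We call $z$ \emph{stable} if it minimizes $E^\sigma$ over $\mathcal P^\sigma$ for some selection $\sigma$ at $z$.
Every local optimum is stable, by convexity.
The converse fails in general, because a selection may break ties badly.

\begin{proposition}\label{prop:pert}
Suppose we are given a signed program with weights written in unary, and an integer feasible point.
One can construct in polynomial time a non-degenerate instance of \textsc{Local-TLFacP}, whose objective is linear with coefficients in $\{-1,0,1\}$, such that any local optimum yields an integer stable point of the signed program in polynomial time.
\end{proposition}

\begin{proof}
We first make the objective linear.
By adding a multiple of $z_0$ and repeating forms, we may assume that $\sum_tw_t=0$ and $w_t=\pm1$.
Introduce a variable $u_t$ for each $t$.
If $w_t=1$, require $z_j\le u_t-c_j$ for each term $z_j+c_j$ of $\phi_t$.
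If $w_t=-1$, require $u_t\le\phi_t(z)$.
Give $u_t$ a box that contains all values of all terms on the original box, and minimize $\sum_tw_tu_t$.
Selections at $(z,u)$ correspond to selections $\sigma$ at $z$.
For $z'\in\mathcal P^\sigma$, the minimum of the new objective over the points $(z',u')$ of the new selected polyhedron is $E^\sigma(z')$.
So if $(z,u)$ is stable, then $z$ is stable.

We next perturb.
Let $x=(z,u)$ have $n$ entries, and write the constraints as
\[
x_{j(i)}\le\max_{j\in T_i}(x_j+c_{i,j}),\qquad j(i)\notin T_i.
\]
Number the pairs $(i,j)$ with $j\in T_i$ by $e(i,j)\in[q]$, and put $K=2^{q+1}n$.
Replace each $c_{i,j}$ by $Kc_{i,j}+2^{e(i,j)}$.
The result is a boxed TLFacP with the required objective, and $K$ times any feasible point of the unperturbed system is feasible for it.

Take two different permutations with finite sums in a square submatrix of $Q$.
A row on which they differ has two finite entries.
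It is therefore a row of $A$, and at least one of the two entries is perturbed.
Modulo $K$, the difference of the two sums is thus a nonempty signed sum of distinct powers $2^e$ with $e\in[q]$.
Such a sum is nonzero and has absolute value less than $K$.
Hence the instance is non-degenerate.

Finally we round.
Let $K\xi$ be a local optimum with $\xi_0=0$, and let $\sigma$ be any selection at it.
Put $\gamma=1/(2n)$, so that $0<2^{e}/K\le\gamma$ for all $e\in[q]$.
Choose a multiple $\theta\in[0,1)$ of $\gamma$ such that every $\xi_j+\theta$ has fractional part less than $1-\gamma$.
This is possible because each $j$ excludes only one of the $2n$ candidates.
For $x=\fl{\xi+\theta}$ and $c\in\Z$, we then have
\[
\xi_i\le\xi_j+c+\gamma\quad\Longrightarrow\quad x_i\le x_j+c.
\]
This implication shows three things about the unperturbed system.
The point $x$ satisfies all selected inequalities.
The terms chosen by $\sigma$ are maximizing at $x$.
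Each selected inequality whose perturbed version is tight at $K\xi$ is tight at $x$.
Now $K\xi$ is optimal for the linear program given by the perturbed selected inequalities, and the unperturbed one differs only in its right-hand sides.
By complementary slackness, the same dual solution proves that $x$ is optimal for the unperturbed one.
Thus $x$ is stable.
\end{proof}

It remains to construct a signed program with polynomially bounded weights whose integer stable points solve a given instance of \textsc{Iter}.

\subsection{Construction}

The program has one \emph{register} for each of the $L$ bit positions.
At a stable point, a register will be either empty or full, and a full register stores an active string with a certificate of its activity.
A full register expels from later registers any string that has a zero in its position.
A circuit reads the last full register and computes the successor of its string.
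If the successor is active, the circuit offers it to an empty register, which then starts to fill, so the point is not stable.
The circuit must be able to start this process, but must not be able to stop it merely by reading the register.
For this reason, the slopes in a register grow gradually with the values of its variables.

\paragraph{Certificates.}
Using one Boolean variable per gate, construct a CNF formula $\Psi$ in variables $X_1,\dots,X_h$, with $h\ge L$, that has the following property.
Each active $v$ has exactly one satisfying assignment $\hat v$ with $(X_1,\dots,X_L)=v$, and there are no other satisfying assignments.
The map $v\mapsto\hat v$ is computable in polynomial time.
For $k\in[L]$, let $\Psi_k$ consist of the clauses of $\Psi$, the unit clause $X_k$, and the clauses $X_i\vee\neg X_i$ for $i\in[h]$.

\paragraph{Controller.}
The controller is a Boolean circuit with inputs $b,v^1,\dots,v^L\in\{0,1\}^L$.
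It has an output $(k,\ell)$ for each $k\in[L]$ and each of the $2h$ literals $\ell$.
It sets $v=v^k$ for the largest $k$ with $b_k=1$, or $v=0$ if $b=0$, and computes $v'=\suc(v)$.
If $v'$ is active and $v'>b$, it finds the first position $k^*$ where $v'$ and $b$ differ, and sets output $(k^*,\ell)$ to $1$ for every $\ell$ that is false in $\widehat{v'}$.
All other outputs are $0$.

We build the controller from NOR gates, each with one predecessor or two distinct predecessors.
By inserting double negations, we ensure that inputs feed only gates with one predecessor, and that the outputs are distinct gates feeding no other gate.
Number the gates $L+1,\dots,R$ in topological order.

\paragraph{Variables and constraints.}
For $r\in[R]$, put
\[
\kappa=2h+1,\qquad G=2\kappa^2,\qquad P_r=2G(R-r+1),\qquad H_r=4^{R-r}P_1.
\]
The variables form $R$ blocks, and those of block $r$ have the box $[0,H_r]$.
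For $k\le L$, block $k$ is \emph{register} $k$.
It has a variable $y_k$ and a variable $z_{k,\ell}$ for each literal $\ell$, subject to
\begin{equation}\label{eq:clause}
y_k\le\max_{\ell\in\mathcal C}z_{k,\ell}\qquad\text{for each clause $\mathcal C$ of }\Psi_k.
\end{equation}
For $r>L$, block $r$ is a single variable $g_r$ representing gate $r$.
The controller inputs $b_k$ and $v^k_i$ are represented by $y_k$ and $z_{k,X_i}$.
There are no other constraints.

We place a \emph{link} from $y_j$ to $z_{k,\neg X_j}$ for all $j<k\le L$, and a link from the variable of each predecessor of gate $r$ to $g_r$.
Every link goes from a block to a later block, and at most one link joins any two blocks.

\paragraph{Objective.}
For $k\in[L]$, define
\[
\rho_k(t)=\kappa t+\sum_{i=1}^{P_k-\kappa}(t-i)_+.
\]
For an integer $\lambda\ge0$, its slope on $[\lambda,\lambda+1]$ is $\pi_k(\lambda)=\min(\kappa+\lambda,P_k)$.
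The objective $E$ is the sum of the following terms:
\begin{alignat}{2}
&-\kappa\rho_k(y_k)&\quad&\text{for each register }k,\label{eq:E1}\\
&2\rho_k(z_{k,\ell})+(2\kappa+1)(1-z_{k,\ell})_+&&\text{for each $k$ and }\ell,\label{eq:E2}\\
&-P_rg_r&&\text{for each gate }r,\label{eq:E3}\\
&(P_r+G)\bigl[(\alpha-H_r)_++\beta-\max(\alpha-H_r-1,\beta)\bigr]&&\text{for each link $\alpha\to\beta$ into block }r,\label{eq:E4}\\
&G\min(z_{k,\ell},\,g_r-H_r+2)&&\text{for each output }r=(k,\ell).\label{eq:E5}
\end{alignat}
We call~\eqref{eq:E5} the \emph{control} of $z_{k,\ell}$.
To express $E$ by forms, we write $(t-i)_+=\max(t-i,z_0)$, $(1-t)_+=\max(z_0+1,t)-t$, and $\min(t,t')=t+t'-\max(t,t')$.
The number of forms and all weights are polynomial in $h$ and $R$.
The constants $H_r$ have polynomial bit length, and the origin is feasible.

\subsection{Analysis of Stable Points}

Fix an integer stable point and a selection $\sigma$ that witnesses its stability.
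To \emph{raise} or \emph{lower} a set $J$ of variables is to move in direction $\chi_J$ or $-\chi_J$.
The \emph{rate} of the move is the directional derivative of $E^\sigma$.
The move is \emph{admissible} if a small step stays in $\mathcal P^\sigma$.
By stability, no admissible move has a negative rate.
The terms of $E^\sigma$ behave as follows near our point.

\begin{enumerate}
\item[(a)] Term~\eqref{eq:E1} becomes affine with slope $-\kappa\pi$.
Here $\pi=\kappa$ if $y_k=0$, and $\pi_k(y_k-1)\le\pi\le\pi_k(y_k)$ otherwise.
Terms~\eqref{eq:E2} and~\eqref{eq:E3} are unchanged.
The slope of~\eqref{eq:E2} is $-1$ on $[0,1]$, and $2\pi_k(\lambda)$ on $[\lambda,\lambda+1]$ for $\lambda\ge1$.

\item[(b)] Call a link \emph{engaged} if $\sigma$ chooses $\alpha-H_r-1$ in~\eqref{eq:E4}.
Then $\alpha>H_r$, and the bracket locally equals $1+\beta$.
Otherwise the bracket becomes $(\alpha-H_r)_+$.
The link is engaged if $\alpha>2H_r+1$, and it is not engaged if $\alpha\le H_r$.

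\item[(c)] A control becomes either $Gz_{k,\ell}$, in which case we call it \emph{engaged}, or $G(g_r-H_r+2)$.
It is engaged if $z_{k,\ell}<g_r-H_r+2$, and it is not engaged if $z_{k,\ell}>g_r-H_r+2$.
In particular, an engaged control has $z_{k,\ell}\le2$.

\item[(d)] By (b) and (c), links and controls are locally nondecreasing in every variable.
They contribute at most $0$ to the rate of any lowering.

\item[(e)] Suppose all variables of $J$ belong to block $r$ and have the same value $\lambda$.
Then the links leaving block $r$ contribute at most $P_r-G$ to the rate of raising $J$, and they contribute $0$ if $\lambda<P_1$.
\end{enumerate}
To see (e), note from (b) that a link into block $r'$ is locally independent of $\alpha$ unless $\alpha\in[H_{r'},2H_{r'}+1]$.
These intervals are pairwise disjoint and contained in $[P_1,\infty)$.
So at most one link contributes, and its weight is $P_{r'}+G\le P_r-G$ because $r'>r$.
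We also note that $H_r>2H_{r'}+1$ for $r'>r$.
Thus every link leaving a variable at its upper bound is engaged.

Call register $k$ \emph{empty} if all its variables are at most $1$.
Call it \emph{full with content $v$} if $v$ is active, $\hat v$ satisfies $\Psi_k$, $y_k=H_k$, and $z_{k,\ell}$ equals $H_k$ for the true literals of $\hat v$ and is at most $1$ for the false ones.

\begin{lemma}\label{lem:reg}
Every register is empty or full.
If register $k$ is full with content $v$, then $v_j=1$ for every full register $j\le k$.
\end{lemma}

\begin{proof}
Suppose register $k$ is not empty.
By~\eqref{eq:clause}, the set $T=\{\ell:z_{k,\ell}\ge2\}$ is nonempty.
For $\ell\in T$, lowering $z_{k,\ell}$ alone has negative rate by (a) and (d), so it is not admissible.
Hence $\ell$ is selected in a tight constraint~\eqref{eq:clause}, and $z_{k,\ell}=y_k$.
Thus all variables in $J=\{y_k\}\cup\{z_{k,\ell}:\ell\in T\}$ have the same value $\lambda\ge2$.
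By~\eqref{eq:clause}, the selected literal of every clause lies in $T$.
The clauses $X_i\vee\neg X_i$ give $|T|\ge h$.

Put $\pi^-=\pi_k(\lambda-1)$ and $\pi^+=\pi_k(\lambda)$, so that $\kappa<\pi^-\le\pi^+\le\pi^-+1$.
Let $\Omega$ be the total weight of the engaged links into $J$ and the engaged controls of variables in $J$.
Lowering $J$ is admissible, so
\begin{equation}\label{eq:lower}
0\le\kappa(\pi^-+1)-2|T|\pi^--\Omega.
\end{equation}
If $|T|>h$, then $2|T|\ge\kappa+1$, and the right-hand side is at most $\kappa-\pi^-<0$.
So $|T|=h$, and $T$ is the set of true literals of a satisfying assignment $\hat v$ of $\Psi_k$.

Now~\eqref{eq:lower} reads $\Omega\le\pi^-+\kappa$.
An engaged link into $J$ would have weight $P_k+G>\pi^-+\kappa$.
An engaged control would force $\lambda=2$ and have weight $G>2\kappa+1=\pi^-+\kappa$.
Therefore $\Omega=0$.

Suppose $\lambda<H_k$.
Then raising $J$ is admissible, since all selected literals lie in $T$.
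Apart from the links leaving the register, its rate is at most
\[
2h\pi^+-\kappa(\pi^+-1)=\kappa-\pi^+<0.
\]
If $\lambda<P_1$, those links contribute nothing by (e).
If $\lambda\ge P_1$, then $\pi^+=P_k$, and by (e) the total rate is at most $\kappa-G<0$.
Both cases contradict stability.
Hence $\lambda=H_k$, and the register is full with content $v$.

The unit clause gives $v_k=1$.
If register $j<k$ is full, the link from $y_j$ to $z_{k,\neg X_j}$ is engaged.
Since $\Omega=0$, we have $\neg X_j\notin T$, that is, $v_j=1$.
\end{proof}

Read a register variable as $0$ if it is at most $1$, and as $1$ if it is at its upper bound.
By Lemma~\ref{lem:reg}, this defines an input of the controller.
In this input, $b$ indicates the full registers, and $v^k$ is the content of register $k$ whenever $b_k=1$.

\begin{lemma}\label{lem:gate}
We have $g_r=H_r$ if gate $r$ evaluates to $1$ on this input, and $g_r=0$ otherwise.
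\end{lemma}

\begin{proof}
We use induction on $r$.
If some predecessor of gate $r$ has value $1$, its link is engaged.
Lowering $g_r$ then has rate at most $P_r-(P_r+G)<0$, so $g_r=0$.
If all predecessors have value $0$, no link into $g_r$ is engaged.
For a gate that is not an output, raising $g_r$ then has rate at most $-P_r+(P_r-G)$ by (e).
For an output, which has one control and no outgoing link, the rate is at most $-P_r+G$.
Both bounds are negative, so $g_r=H_r$.
\end{proof}

\begin{lemma}\label{lem:sol}
Let $v$ be the content of the last full register, or $v=0$ if all registers are empty.
Then $v$ solves the instance of \textsc{Iter}.
\end{lemma}

\begin{proof}
The string $v$ is active, and $v_j\ge b_j$ for all $j$ by Lemma~\ref{lem:reg}.
Hence $v'=\suc(v)>v\ge b$.
Suppose that $v'$ is active, and let $k$ be the first position where $v'$ and $b$ differ.
Then $v'_k=1$ and $b_k=0$.
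So register $k$ is empty, and $\widehat{v'}$ satisfies $\Psi_k$.
Let $T$ be the set of its true literals.

All variables of register $k$ are $0$ or $1$, so the links leaving it are locally independent of them.
By Lemma~\ref{lem:gate} and (c), the control of $z_{k,\ell}$ is engaged exactly when $\ell\notin T$.
No link into a variable $z_{k,\ell}$ with $\ell\in T$ is engaged.
Indeed, if $\neg X_j\in T$ and $j<k$, then $b_j=v'_j=0$ and $y_j\le1$.

If $z_{k,\ell}=0$ for some $\ell\in T$, raising this variable is admissible and has rate $-1$.
So $z_{k,\ell}=1$ for all $\ell\in T$.
If $z_{k,\ell}=1$ for some $\ell\notin T$, lower this variable, together with $y_k$ if $y_k=1$.
This move is admissible and has rate at most $1+\kappa(\kappa+1)-G$, which is negative because $\kappa\ge3$.
So $z_{k,\ell}=0$ for all $\ell\notin T$.

Every clause of $\Psi_k$ meets $T$, and $\sigma$ chooses maximizing terms.
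Hence all selected literals lie in $T$.
If $y_k=0$, raising $y_k$ is admissible and has rate $-\kappa^2$.
If $y_k=1$, raising $\{y_k\}\cup\{z_{k,\ell}:\ell\in T\}$ is admissible and has rate at most
\[
2h(\kappa+1)-\kappa^2=(\kappa-1)(\kappa+1)-\kappa^2=-1.
\]
Both cases contradict stability, so $v'$ is not active.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Proposition~\ref{prop:pls}.
Given an instance of \textsc{Iter}, construct the signed program of Section~5.2.
Its weights are polynomially bounded, so Proposition~\ref{prop:pert} turns it into a non-degenerate TLFacP of the required form in polynomial time.
Any local optimum yields an integer stable point, from which Lemma~\ref{lem:sol} gives a solution of \textsc{Iter}.
\end{proof}

\section{Conclusions}

TLFacP combines two polynomial-time solvable problems, tropical linear feasibility and the dual transportation problem.
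We have shown that local optimization of the combination is PLS-complete, even for non-degenerate instances with unit exponents, and that hardness begins at exactly three factors.
Nishida's bound is polynomial under three hypotheses: non-degeneracy, small coefficients, and small degree.
Theorems~\ref{thm:np} and~\ref{thm:main} show that neither of the first two can be dropped, under the respective complexity assumptions.
We have not settled the third, that is, the case of non-degenerate instances with polynomially bounded coefficients and binary exponents.
We also do not know whether Theorem~\ref{thm:three} holds for non-degenerate instances.

\end{document}
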